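# On robust estimation and the minimum distance method

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In [1], L. Le Cam studied empirical measures on classes of sets that change with the number of observations. His purpose was statistical. Given a family of probability measures, he looked for a class small enough for the empirical measure to behave well on it, and large enough to recover the distances within the family. A minimum distance estimate would then be accurate, even if the observations departed somewhat from the family. Yatracos [2] and Devroye and Lugosi [3] developed this method for total variation. Compton and Li [4] have recently given a Hellinger version.

These works give sufficient conditions and leave two questions open. How many observations does robust estimation in a given family really need? Does the best class of sets achieve that number?

For the Hellinger distance and bounded likelihood ratios, the first question is answered by the metric dimension of Le Cam [5] and Birgé [6]; see also Yang and Barron [7]. For total variation, the general entropy bounds leave a gap which is a power of the accuracy. For either distance, the gap also contains the logarithm of the size of the sample space. The problem of finding the right measure of complexity is posed in [8]. Lechner and Ben-David [9] have shown that no dimension of the Vapnik-Červonenkis kind can serve for all families.

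Our main result answers the first question up to an arbitrarily small power, for both distances and without convexity or smoothness assumptions. Let $n_\alpha(\varepsilon)$ be the number of observations needed for a risk at most $\alpha(\eta+\varepsilon)$ when their distribution is at an unknown distance $\eta$ from the family. We define an index $D_A(\varepsilon)$ which counts separated members of the family that can be moved slightly into a common Kullback-Leibler ball. For every integer $k\ge1$ we prove

$$\tfrac14 D_{64\alpha}(\varepsilon)\le n_\alpha(\varepsilon),\qquad n_{6(18A)^k}(\varepsilon)\le 5k\lceil\log_2(1/\varepsilon)\rceil\,(L/\varepsilon^2)^{1/k}D_A(\varepsilon).$$

The number $L$ must be finite. It can be the metric entropy of the family, the logarithm of a bound on its densities, or the logarithm of the cardinality of the sample space. The first inequality is Fano's lemma. The second appears to be new. When $L$ is polynomial in $1/\varepsilon$, the two determine exactly the exponent of $1/\varepsilon$ that can be approached with a constant factor $\alpha$. An example shows that this factor must grow exponentially with $k$. No claim is made about computation.

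The second question, for total variation, has a negative answer. Among families of densities between $1/2$ and $3/2$ that need $O(\varepsilon^{-\gamma})$ observations, $\gamma>2$, Le Cam's two requirements cost in the worst case exactly the order $\varepsilon^{-\gamma-1}$. Without bounds on the densities they may be incompatible for every sample size, although robust estimation is possible at nearly the parametric speed. This remains so if the class may depend on the measure being tested.

Section 2 gives the definitions and the lower bound. Section 3 contains the main argument, and Section 4 the theorem and its sharpness. Section 5 treats the minimum distance method. Measurability is dealt with in Section 6.

## 2. Notation and definitions

Let $\mathcal P$ be a nonempty family of probability measures on a measurable space $\mathcal X$. We write $Qf=\int f\,dQ$, and $K(Q,G)=\int\log(dQ/dG)\,dQ$ for the Kullback-Leibler number. The letter $d$ denotes either total variation or the squared Hellinger distance:

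$$d(P,Q)=\tfrac12\int|dP-dQ|\qquad\text{or}\qquad d(P,Q)=\tfrac12\int(\sqrt{dP}-\sqrt{dQ})^2 .$$

In both cases $d$ is symmetric, bounded by 1 and convex in each argument. It satisfies

$$d(P,P'')\le 2d(P,P')+2d(P',P''),\tag{1}$$

$$d(Q,G)\le\sqrt{K(Q,G)/2}.\tag{2}$$

Throughout, $0<\varepsilon\le1/2$, $\alpha\ge1$ and $A\ge1$. An estimate $\hat P$ is a probability measure depending on the observations, possibly with randomization, such that $d(\hat P,P)$ is measurable for each $P$.

DEFINITION. *The number $n_\alpha(\varepsilon)$ is the least $n\ge1$ for which there is an estimate with the following property. For every $P\in\mathcal P$ and every probability measure $Q$, if the $n$ observations are independent with distribution $Q$, then*

$$E\,d(\hat P,P)\le\alpha\,[d(P,Q)+\varepsilon].$$

For a probability measure $G$, not necessarily in $\mathcal P$, put

$$\mathcal P(G,r,s)=\{P\in\mathcal P:\ d(P,Q)\le r\text{ and }K(Q,G)\le s\text{ for some probability measure }Q\}.$$

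DEFINITION. *The index $D_A(\varepsilon)$ is the least $D\ge1$ such that, for all $G$, all $r\ge\varepsilon$ and all $s\ge0$, every subset of $\mathcal P(G,r,s)$ with mutual distances greater than $Ar$ has at most $e^{Ds}$ elements.*

Both numbers may be infinite. The displacement from $P$ to $Q$ discards information carried by a part of $P$ so small that contamination could remove it.

We call $L\ge1$ an *$\varepsilon$-radius* of $\mathcal P$ if $\mathcal P=\mathcal P(G,\varepsilon,L)$ for some $G$. One may take $L=\max(1,\log B)$ in each of the following cases:

- The space $\mathcal X$ has $B$ points.
- The densities with respect to some probability measure are bounded by $B$.
- The family is covered by $B$ balls of radius $\varepsilon$. Here $G$ is the average of the centers.

LEMMA 1. *One has $D_{64\alpha}(\varepsilon)\le4n_\alpha(\varepsilon)$.*

*Proof.* Suppose that $n=n_\alpha(\varepsilon)$ is finite. Let $P_1,\dots,P_M\in\mathcal P(G,r,s)$ have mutual distances greater than $64\alpha r$, with $M\ge2$ and $r\ge\varepsilon$. Let $Q_i$ be the corresponding displaced measures. By (1), the events $E_i=\{d(\hat P,P_i)\le16\alpha r\}$ are disjoint. Markov's inequality gives $Q_i^n(E_i)\ge7/8$, and $G^n(E_i)\le1/M$ for some $i$. Restricting both measures to $\{E_i,E_i^c\}$, one obtains

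$$ns\ge K(Q_i^n,G^n)\ge\tfrac78\log M-H(1/8)\ge\tfrac14\log M,$$

where $H(1/8)<0.38$ is the binary entropy. This proves the lemma.

## 3. A mixing argument

For $b>0$ define

$$\rho_b(P,G)=\inf_Q\,\{d(P,Q)+b^{-1}K(Q,G)\}.$$

This is convex in $G$, since the expression in braces is jointly convex in $(Q,G)$. From (1),

$$\rho_b(P,G)\le2d(P,P')+2\rho_b(P',G).\tag{3}$$

From (1), (2) and the inequality $\sqrt{2K}\le2K/b+b/4$,

$$d(P,G)\le2\rho_b(P,G)+b/4.\tag{4}$$

For $b=L/\varepsilon$, one fixed $G$ makes $\rho_b(P,G)$ small on the whole family. For $b=\varepsilon$, a small value means that $G$ is a good estimate. We shall use the observations to lower $b$ in stages.

LEMMA 2. *Let $P_1,\dots,P_M$ be probability measures with positive weights $w_i$ of sum 1. Let $b,\tau>0$. There exist a probability measure $G$ and positive simple functions $e_i$, with $\sum w_ie_i=1$ everywhere, such that for every $i$ and every probability measure $Q$,*

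$$b^{-1}Q\log e_i\ \ge\ \rho_b(P_i,G)-d(P_i,Q)-\tau .$$

*Proof.* We take $\mathcal X$ finite here. The general case is reduced to this one in Section 6.

Let $U$ be uniform on $\mathcal X$ and let $0<t<1$. Among the probability measures $Q_1,\dots,Q_M\ge tU$, choose a system minimizing

$$\sum_i w_i\Big[d(P_i,Q_i)+b^{-1}K\Big(Q_i,\sum_jw_jQ_j\Big)\Big].$$

Put $G=\sum w_iQ_i$ and $e_i=dQ_i/dG$. For any other system $Q_i'$, with mixture $G'$, one has

$$\sum w_iK(Q_i',G)=\sum w_iK(Q_i',G')+K(G',G).$$

Thus $(Q_i)$ remains a minimizer when the second argument of $K$ is held equal to $G$. Each $Q_i$ therefore minimizes $d(P_i,\cdot)+b^{-1}K(\cdot,G)$ among the probability measures that dominate $tU$.

Move $Q_i$ along the segment toward $Q^t=(1-t)Q+tU$. The initial derivative of $K(\cdot,G)$ is $(Q^t-Q_i)\log e_i$. By convexity, that of $d(P_i,\cdot)$ is at most $d(P_i,Q^t)-d(P_i,Q_i)$. Hence

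$$d(P_i,Q^t)+b^{-1}Q^t\log e_i\ \ge\ d(P_i,Q_i)+b^{-1}K(Q_i,G)\ \ge\ \rho_b(P_i,G).$$

Now $d(P_i,Q^t)\le d(P_i,Q)+t$ and $|\log e_i|\le\log(|\mathcal X|/t)$. Replacing $Q^t$ by $Q$ costs at most $t+2tb^{-1}\log(|\mathcal X|/t)$, which is less than $\tau$ for small $t$. The lemma follows.

The $e_i$ play the part of the truncated likelihood ratios of Huber [10]. Since $\sum w_ie_i=1$, they can replace likelihood ratios in Bayes' formula. This gives a robust form of the averaged predictive distribution used in [7].

LEMMA 3. *Let $P_i$, $w_i$, $b$ and $\tau$ be as in Lemma 2. There is an estimate $\bar G$ such that, for independent observations $\zeta_1,\dots,\zeta_m$ with arbitrary distributions $p_1,\dots,p_m$, and for every $i$,*

$$E\rho_b(P_i,\bar G)\le\frac1m\sum_jd(P_i,p_j)+\frac{\log(1/w_i)}{mb}+\tau .$$

*Proof.* Start with $w_{i,1}=w_i$. At step $j$, apply Lemma 2 to the weights $w_{i,j}$, obtaining $G_j$ and $e_{i,j}$. Put $w_{i,j+1}=w_{i,j}\,e_{i,j}(\zeta_j)$. The new weights are positive and have sum 1. In particular $w_{i,m+1}\le1$, so that

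$$\sum_j\log e_{i,j}(\zeta_j)\le\log(1/w_i).$$

Given the earlier observations, the $j$th term has expectation at least $b[\rho_b(P_i,G_j)-d(P_i,p_j)-\tau]$. It remains to take $\bar G=m^{-1}\sum G_j$ and use the convexity of $\rho_b(P_i,\cdot)$.

The next lemma describes one stage. The idea of successive localization goes back to [5]; see also [11].

LEMMA 4. *Suppose that $D=D_A(\varepsilon)$ is finite and put $\ell=\lceil\log_2(1/\varepsilon)\rceil$. Let $G$ be given, and let $T\ge1$, $b\ge T\varepsilon$ and $m\ge4\ell DT$. There is an estimate $G'$ such that, for independent observations with arbitrary distributions $p_1,\dots,p_m$, and for every $P\in\mathcal P$,*

$$E\rho_{b/T}(P,G')\le18A\rho_b(P,G)+9A\varepsilon+\frac4m\sum_jd(P,p_j).$$

*Proof.* For $l=0,\dots,\ell$, put $u_l=2^l\varepsilon$ and

$$B_l=\{P\in\mathcal P:\rho_b(P,G)<u_l\}\subset\mathcal P(G,u_l,bu_l).$$

Choose $P^*$ in the first nonempty $B_l$, or anywhere in $\mathcal P$ if all are empty. In each nonempty $B_l$, extend $\{P^*\}$ to a maximal set $N_l$ with mutual distances greater than $Au_l$. Then $\log|N_l|\le Dbu_l$.

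Form a list, allowing repetitions, in which each element of $N_l\setminus\{P^*\}$ has weight $\varepsilon^2/[(\ell+1)|N_l|]$. Give $P^*$ the remaining weight, which is at least $1-\varepsilon^2$. Let $G'$ be the estimate of Lemma 3 for this list, with $b'=b/T$ in place of $b$ and with $\tau=\varepsilon/2$.

Fix $P\in\mathcal P$ and put $u=\max\{\varepsilon,2\rho_b(P,G)\}$. We claim that some $P_i$ in the list satisfies

$$d(P,P_i)\le Au,\qquad \log(1/w_i)\le mb'u.\tag{5}$$

If $P$ belongs to no $B_l$, then $u\ge1$ and we take $P_i=P^*$. Otherwise, let $l$ be the first index such that $P\in B_l$. Then $u_l\le u$, and we take $P_i\in N_l$ within $Au_l$ of $P$. The first part of (5) holds in both cases.

If $P_i=P^*$, then $\log(1/w_i)\le2\varepsilon^2\le mb'u$. If not, then $|N_l|\ge2$. Since $(\ell+1)\varepsilon^{-2}\le2^{3\ell}$, this gives

$$\log(1/w_i)\le(1+3\ell)\log|N_l|\le4\ell Dbu\le mb'u .$$

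Thus (5) is proved.

Write $\eta=m^{-1}\sum d(P,p_j)$. By (3), Lemma 3 and (1),

$$E\rho_{b'}(P,G')\le2Au+2\,[\,2Au+2\eta+u+\varepsilon/2\,]\le9Au+4\eta .$$

The result follows from $u\le2\rho_b(P,G)+\varepsilon$.

## 4. The number of observations

The upper bound holds, as in [1], for observations that need not be identically distributed.

THEOREM. *Let $d$ be total variation or the squared Hellinger distance. Suppose that $\mathcal P$ has a finite $\varepsilon$-radius $L$ and that $D_A(\varepsilon)$ is finite. Let $k\ge1$ be an integer and put*

$$T=(L/\varepsilon^2)^{1/k},\qquad \ell=\lceil\log_2(1/\varepsilon)\rceil,\qquad m=\lceil4\ell\,TD_A(\varepsilon)\rceil .$$

*For every $n\ge km$ there is an estimate $\hat P$ such that, for independent observations with arbitrary distributions $p_1,\dots,p_n$, and for every $P\in\mathcal P$,*

$$E\,d(\hat P,P)\le6(18A)^k\Big[\varepsilon+\frac1n\sum_jd(P,p_j)\Big].$$

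*In particular,*

$$n_{6(18A)^k}(\varepsilon)\le5k\ell\,(L/\varepsilon^2)^{1/k}D_A(\varepsilon).\tag{6}$$

*Proof.* Draw at random $k$ disjoint blocks of $m$ indices. The average of $d(P,p_j)$ over each block has expectation $\eta=n^{-1}\sum d(P,p_j)$.

Put $b_t=LT^{-t}/\varepsilon$, so that $b_k=\varepsilon$. Choose $G_0$ with $\mathcal P=\mathcal P(G_0,\varepsilon,L)$. Then $\rho_{b_0}(P,G_0)\le2\varepsilon$. For $t=1,\dots,k$, obtain $G_t$ by applying Lemma 4 to $G_{t-1}$, $b_{t-1}$ and the $t$th block.

Let $y_t=E\rho_{b_t}(P,G_t)+\varepsilon+\eta$. Lemma 4, used conditionally on the blocks of indices and on the earlier observations, gives $y_t\le18Ay_{t-1}$. Also $y_0\le3(\varepsilon+\eta)$. By (4), the estimate $\hat P=G_k$ has risk at most $2y_k$, which is the first assertion. Inequality (6) follows because $\ell TD_A(\varepsilon)\ge1$.

COROLLARY. *Suppose that $\mathcal P$ has $\varepsilon$-radii bounded by a power of $1/\varepsilon$ as $\varepsilon\to0$. Then, infinite values being allowed,*

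$$\inf_{\alpha}\ \limsup_{\varepsilon\to0}\frac{\log n_\alpha(\varepsilon)}{\log(1/\varepsilon)}\ =\ \inf_{A}\ \limsup_{\varepsilon\to0}\frac{\log D_A(\varepsilon)}{\log(1/\varepsilon)} .$$

*Proof.* Lemma 1 shows that the left side is at least the right side. If $L\le\varepsilon^{-c}$, then (6) shows that it exceeds the right side by at most $(c+2)/k$, for every $k$.

REMARK. The theorem is not asymptotic. For any family on $\{0,1\}^v$ one can take $L=v$, so only an arbitrarily small power of the dimension is lost. For fixed $A$ one can also take $k$ of order $\sqrt{\log(L/\varepsilon)}$. The losses in risk and in sample size are then both $\exp\{O(\sqrt{\log(L/\varepsilon)})\}$.

We now show that the factor $6(18A)^k$ in (6) cannot be replaced by $2^k$. The example also shows that $L$ cannot be omitted. It iterates Shamir's secret sharing [12]. Light components which describe heavier ones were used for another purpose in [13].

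PROPOSITION 1. *Let $d$ be total variation, let $k\ge2$ and let $\varepsilon=2^{-k}/10$. For every $C$ there is a family on a finite set $\mathcal X$ such that, with $L=\log|\mathcal X|$,*

$$D_{40}(\varepsilon)\le1/\varepsilon,\qquad n_{2^k}(\varepsilon)>C\,(L/\varepsilon^2)^{1/k}D_{40}(\varepsilon).$$

*Proof.* Fix $n$. Let $q_1$ be a power of 2 with $10n\le q_1<20n$, and let $q_{j+1}=q_j^{\,n+2}$. The space $\mathcal X$ is the disjoint union of the planes $\mathbb F_{q_j}^2$, $j=1,\dots,k$, and one extra point. Thus $L\le3(n+2)^{k-1}\log(20n)$.

A parameter is a sequence $(\phi_1,\dots,\phi_k)$, where $\phi_j$ is a polynomial of degree at most $n$ over $\mathbb F_{q_j}$. The coefficient of $x^n$ in $\phi_{j+1}$ is required to be the image of $\phi_j$ under a fixed injection. The corresponding measure spreads mass $2^{-j}$ uniformly on the graph of $\phi_j$ and gives the rest to the extra point. Note that $\phi_j$ determines all the preceding polynomials.

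To bound the index, take $P_1,\dots,P_M\in\mathcal P(G,r,s)$ with mutual distances greater than $40r$, where $M\ge2$ and $r\ge\varepsilon$. Let $Q_i$ be the displaced measures. Since $40r<1$, there is a $j\in\{2,\dots,k\}$ for which $w=2^{-j}$ satisfies $10r\le w<20r$.

Two measures with the same $\phi_{j-1}$ are within $2w<40r$ of each other. Hence the $P_i$ have distinct $\phi_{j-1}$ and distinct $\phi_j$, and $M\le q_{j-1}^{\,n+1}$. Let $E_i$ be the part of the $j$th graph of $P_i$ that lies on none of the other $M-1$ graphs, and let $E=\bigcup E_i$. At most $Mn\le q_j/10$ points have been removed from each graph. Therefore

$$Q_i(E_i)\ge0.8w,\qquad Q_i(E\setminus E_i)\le0.1w .$$

Let $g_i$ equal $(M+1)/2$ on $E_i$, $1/2$ on $E\setminus E_i$, and 1 elsewhere. The average of the $g_i$ is 1. From $K(Q_i,G)\ge Q_i\log g_i-\log Gg_i$ and Jensen's inequality,

$$s\ge\frac1M\sum Q_i\log g_i\ge0.8w\log\frac{M+1}2-0.1w\log2\ge0.3w\log M .$$

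Thus $D_{40}(\varepsilon)\le1/\varepsilon$.

Next, fix the coefficient $a$ of $x^n$ in $\phi_1$, and draw the $n$ lower coefficients of every $\phi_j$ uniformly and independently. Given the preceding polynomials, the values of $\phi_j$ at any $n$ or fewer distinct points are independent and uniform. The distribution of $n$ observations is therefore the same for $a=0$ and for $a=1$.

Measures with different values of $a$ are at distance at least $\frac12(1-n/q_1)\ge0.45$. Every estimate thus has maximum risk at least $0.225$, which exceeds $2^k\varepsilon$. Hence $n_{2^k}(\varepsilon)>n$. Since $L^{1/k}=o(n)$, it suffices to take $n$ large.

## 5. The minimum distance method

In this section $d$ is total variation and $\mu_n$ is the empirical measure. Write $\|\nu\|_{\mathcal S}=\sup_{S\in\mathcal S}|\nu(S)|$. The proposal in [1] asks for a norm of this kind equivalent to the Hellinger distance on $\mathcal P$. Such a norm is then equivalent to total variation as well. We keep only this weaker requirement, allow an error $\varepsilon$, and let the class depend on the measure being tested, as in [14].

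DEFINITION. *The number $n^*_\alpha(\varepsilon)$ is the least $n$ for which there are measurable functions $f_{P,P'}$ with values in $[0,1]$, indexed by the pairs of elements of $\mathcal P$, such that $f_{P',P}=1-f_{P,P'}$ and*

$$(P'-P)f_{P,P'}\ge d(P,P')/\alpha-\varepsilon\qquad\text{for all }P,P',\tag{7}$$

$$E_P\sup_{P'}\,(\mu_n-P)f_{P,P'}\le\varepsilon\qquad\text{for all }P.\tag{8}$$

The expectation is an outer one if necessary. In the results below the suprema are countable. By Jensen's inequality, (8) then persists when $n$ increases.

Suppose that a single class $\mathcal S$ satisfies $\|P-P'\|_{\mathcal S}>d(P,P')/\alpha-\varepsilon$ and $E_P\|\mu_n-P\|_{\mathcal S}\le\varepsilon$. Indicators of its sets and of their complements then satisfy (7) and (8).

In general, if $\Delta_P$ denotes the supremum in (8), then $\Delta_P+\Delta_{P'}\ge d(P,P')/\alpha-\varepsilon$. This gives the usual risk bound for any approximate minimizer of $\Delta_P$. Our lower bounds concern the possibility of satisfying (7) and (8). They say nothing about an exact minimizer that happens to succeed for some other reason.

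We shall use the following result of Yatracos; see [3, Chapter 6]. Given $M$ probability measures $P_i$ and $n$ independent observations from any $Q$, one can select $\hat P$ among the $P_i$ so that, with an absolute constant $C$,

$$E\,d(\hat P,Q)\le3\min_id(P_i,Q)+C\sqrt{\log(2M)/n}.\tag{9}$$

PROPOSITION 2. *Let $\gamma>2$. Consider the families on $[0,1)$ whose Lebesgue densities lie between $1/2$ and $3/2$, and for which $n_\alpha(\varepsilon)=O(\varepsilon^{-\gamma})$ for some $\alpha$.*

(i) *Each of them satisfies $n_1^*(\varepsilon)=O(\varepsilon^{-\gamma-1})$, and a single finite class of sets suffices for each $\varepsilon$.*

(ii) *One of them satisfies $n_\alpha^*(\varepsilon)\ge c(\alpha,\gamma)\,\varepsilon^{-\gamma-1}$, with $c(\alpha,\gamma)>0$, for every $\alpha$ and all sufficiently small $\varepsilon$.*

*Proof.* For (i), note that $K(P,G)\le\int(p-g)^2/g\le4d(P,G)$ within the family. The ball of radius $2\delta$ about $G\in\mathcal P$ is thus contained in $\mathcal P(G,\delta/(64\alpha),8\delta)$. By Lemma 1 it is covered by $\exp\{O(\delta^{1-\gamma})\}$ balls of radius $\delta$ centered in $\mathcal P$.

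Iterating over dyadic $\delta$ gives an $\varepsilon/5$-net with $\exp\{O(\varepsilon^{1-\gamma})\}$ elements. Let $\mathcal S$ consist of the sets on which one density of the net exceeds another. Then $\|P-P'\|_{\mathcal S}\ge d(P,P')-4\varepsilon/5$ on $\mathcal P$, and $E_P\|\mu_n-P\|_{\mathcal S}=O(\sqrt{\varepsilon^{1-\gamma}/n})$. This proves (i).

For (ii), let $R$ run through $1/4,1/8,\dots$ and put $N=\lceil R^{1-\gamma}\rceil$. Divide each of $[0,R)$ and $[R,1)$ into $N$ equal intervals. Let $u_i$ equal $1$ on the left half of the $i$th interval of $[0,R)$, $-1$ on its right half, and $0$ elsewhere. Define $v_i$ in the same way on $[R,1)$. The family consists of the measures $P_{x,\sigma}$, for all $R$, with densities

$$1+\tfrac12\sum x_iu_i+\sigma R\sum x_iv_i,\qquad x\in\{-1,1\}^N,\quad\sigma=\pm1 .$$

*An estimate in two steps.* Take two samples of size $n=\lceil\varepsilon^{-\gamma}\rceil$ from $Q$. For each $R\ge\varepsilon$, let $\hat x_i$ be the sign of $\mu_nu_i$ in the first sample. Using the second sample, select by (9) among Lebesgue measure and the $O(\log(1/\varepsilon))$ measures $P_{\hat x,\pm1}$.

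Let $P=P_{x,\sigma}$ and $\eta=d(P,Q)$. If $R<\varepsilon$, Lebesgue measure is within $\varepsilon$ of $P$. Otherwise, each wrong sign requires $|(\mu_n-P)u_i|\ge R/(2N)$ and contributes at most $3R/(2N)$ to the distance. Hence

$$E\,d(P_{\hat x,\sigma},P)\le3E\sum|(\mu_n-P)u_i|\le6\eta+3\sqrt{N(R+\eta)/n}\le12(\eta+\varepsilon),$$

because $NR/n\le2\varepsilon^2$ and $N/n\le2\varepsilon$. The last term of (9) is $O(\varepsilon)$, since $\gamma>2$. Thus $n_\alpha(\varepsilon)=O(\varepsilon^{-\gamma})$ for some $\alpha$.

*A consequence of (8).* Fix $R$ and suppose that (8) holds with $n\ge N$. For $P=P_{x,\sigma}$, define the convex, positively homogeneous function

$$\psi_P(y)=\sup_{P'}\sum_iy_i\int f_{P,P'}v_i\,dt,\qquad y\in\mathbb R^N .$$

We claim that, for independent symmetric signs $\omega_i$,

$$E\psi_P(\omega)\le7\varepsilon\sqrt{n/N}.\tag{10}$$

Let $I_i$ be the support of $v_i$, of length $a=(1-R)/N$. For a sample $\zeta_1,\dots,\zeta_n$ from $P$, put

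$$Z_i=\sum_j[v_i(\zeta_j)-\sigma Rx_i1_{I_i}(\zeta_j)].$$

Let the $\sigma$-field $\mathcal G$ record, for each observation, the interval $I_i$ containing it, or its value if it lies in $[0,R)$. Given $\mathcal G$, the $Z_i$ are independent and centered. Given the sample, draw independent signs $\omega_i$ with expectations

$$\tfrac12\big(\operatorname{sgn}Z_i-E[\operatorname{sgn}Z_i\mid\mathcal G]\big).$$

Then $\omega$ is uniform and independent of $\mathcal G$, and $E[Z_i\mid\omega]=\frac12\omega_iE|Z_i|$. By symmetry, $E|Z_i|$ does not depend on $i$.

The measure $E[\mu_n\mid\omega]-P$ vanishes on $[0,R)$, gives mass zero to each $I_i$, and has constant density on each half of $I_i$. Its density is therefore $\kappa\sum\omega_iv_i$, with $\kappa=E|Z_1|/(2na)$. Jensen's inequality and (8) give $\kappa E\psi_P(\omega)\le\varepsilon$.

The variance of $Z_1$ is $V=na(1-R^2)\ge1/2$, and $EZ_1^4\le3V^2+4V\le11V^2$. By Hölder's inequality, $E|Z_1|\ge\sqrt{V/11}$. Thus $\kappa\ge\frac17\sqrt{N/n}$, which proves (10).

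*The lower bound.* Take $16\alpha\varepsilon\le R<32\alpha\varepsilon$ and $\delta=1/(4\alpha)$. Draw $x$ uniformly, and obtain $x'$ by reversing each sign independently with probability $\delta$. Let $P=P_{x,1}$, $P'=P_{x',-1}$, and

$$\xi=\frac{x-x'}{2\delta}-x,\qquad\xi'=\frac{x-x'}{2\delta}+x' .$$

Given $x$, the $\xi_i$ are independent, centered and bounded by $1/\delta$. Hence $\delta\xi$ is a conditional expectation of a uniform sign vector, and $E\psi_P(\xi)\le\delta^{-1}E\psi_P(\omega)$. The same holds for $\xi'$ and $P'$, given $x'$.

Since $\xi-\xi'=-(x+x')$, $\int v_i\,dt=0$ and $f_{P',P}=1-f_{P,P'}$, one has

$$(P'-P)f_{P,P'}\le\tfrac12\sum(x_i'-x_i)\int f_{P,P'}u_i\,dt+R\psi_P(\xi)+R\psi_{P'}(\xi').$$

The first term has expectation at most $\delta R/2$. Also $E\,d(P,P')\ge R(1-R)(1-\delta)\ge9R/16$. Thus (7) and (10) yield

$$\frac{9R}{16\alpha}-\varepsilon\le\frac R{8\alpha}+56\alpha R\varepsilon\sqrt{n/N},$$

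and so $n\ge N/(150\alpha^2\varepsilon)^2$.

If (8) held for some $n<N$, it would hold for $n=N$, which this inequality excludes for small $\varepsilon$. Finally $N\ge(32\alpha\varepsilon)^{1-\gamma}$, and (ii) follows.

The estimate used for (ii) is itself a minimum distance estimate, on a class chosen from a first sample. The loss comes from fixing the classes in advance. A related difference, between contamination chosen before and after sampling, appears in [15].

Without a bound on the densities, the loss can be infinite.

PROPOSITION 3. *There is a countable family on a countable space such that $n_{\alpha_0}(\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon))$ for an absolute constant $\alpha_0$, while $n^*_\alpha(\varepsilon)=\infty$ whenever $\varepsilon<1/(8\alpha)$.*

In particular, no Vapnik-Červonenkis class gives a norm equivalent to total variation on this family.

*Proof.* For each $n\ge2$ we build a family $\mathcal P_n$ on a finite space. These spaces are taken disjoint, and $\mathcal P$ is the union of the families.

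Let $\Theta_0$ be a single point. For $j=1,\dots,n$, put

$$\Theta_j=\Theta_{j-1}\times\{-1,1\}^{N_j},\qquad\mathcal X_j=\{-1,1\}^{\Theta_{j-1}\times\{1,\dots,N_j\}} .$$

Put $\mathcal X_{n+1}=\Theta_n$, and let $U_j$ be uniform on $\mathcal X_j$. For $\theta_j=(\theta_{j-1},y)$, let $\nu_{\theta_j}$ be the measure on $\mathcal X_j$ with independent coordinates, of mean $y_i/n$ at $(\theta_{j-1},i)$ and of mean zero elsewhere.

The coordinatewise product of two independent draws from $\nu_{\theta_j}$ has mean $n^{-2}$ on the block indexed by $\theta_{j-1}$, and mean zero on the other blocks. Choose the $N_j$ successively so large that two draws identify $\theta_{j-1}$ with probability at least $7/8$, and that $d(\nu_{\theta_j},U_j)\ge1/2$.

On the disjoint union of the $\mathcal X_j$, the family $\mathcal P_n$ consists of

$$P_0=\sum_{j\le n}2^{-j}U_j+2^{-n}U_{n+1}\qquad\text{and}\qquad P_\theta=\sum_{j\le n}2^{-j}\nu_{\theta_j}+2^{-n}\delta_\theta ,$$

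where $\theta\in\Theta_n$ has initial segments $\theta_j$. One has $d(P_0,P_\theta)\ge1/4$.

To estimate, form a list of candidates from $m=\lceil2\varepsilon^{-2}\log(1/\varepsilon)\rceil$ pairs of observations:

- Each observation proposes the measure $P_0$ of its own space.
- An observation $\theta\in\mathcal X_{n+1}$ also proposes $P_\theta$.
- A pair lying in one $\mathcal X_j$, $j\le n$, proposes some $P_\theta$ extending the value of $\theta_{j-1}$ that it indicates.

Then apply (9) with $m$ further observations.

Let $\eta=d(P,Q)$. We may suppose that $\eta+\varepsilon\le1/4$. If $P=P_0$, each pair proposes it with probability at least $3/4$. If $P=P_\theta\in\mathcal P_n$, take the largest $j\le n$ with $2^{-j}\ge2(\eta+\varepsilon)$. When $j=n$, each pair proposes $P_\theta$ with probability at least $\varepsilon$.

When $j<n$, the measure $P\wedge Q$ retains at least half the mass of $P$ on $\mathcal X_j$. A pair then indicates $\theta_{j-1}$ correctly with probability at least $2^{-2j}(\frac14-\frac18)\ge\varepsilon^2/2$. The resulting candidate is within $2^{1-j}<8(\eta+\varepsilon)$ of $P$.

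In every case, the list contains a candidate within $8(\eta+\varepsilon)$ of $P$, except with probability at most $\varepsilon$. The first assertion follows from (9).

For the second, suppose that (7) and (8) hold. They then hold for all large $n$. Draw $\zeta_1,\dots,\zeta_n$ from $P_0\in\mathcal P_n$ and construct $\theta$ recursively. To define the sign $y_i$ at stage $j$, choose a new uniform index $t\le n$. If $\zeta_t\in\mathcal X_j$, copy its coordinate $(\theta_{j-1},i)$. Otherwise toss a fair coin.

Call $j$ the level of an observation lying in $\mathcal X_j$. Given the levels and all that was used at the earlier stages, the new signs are uniform. Thus $\theta$ is independent of the levels. Given the levels and $\theta$, an observation of level $j$ has independent coordinates, with mean $y_i/n$ at $(\theta_{j-1},i)$ and mean zero elsewhere. Its distribution is therefore $\nu_{\theta_j}$.

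It follows that $E[\mu_n\mid\theta]$ is within $2^{-n}$ of $P_\theta$. Hence

$$\varepsilon\ge E(\mu_n-P_0)f_{P_0,P_\theta}\ge\frac1{4\alpha}-\varepsilon-2^{-n}.$$

Letting $n$ tend to infinity gives $\varepsilon\ge1/(8\alpha)$, as asserted.

## 6. General spaces and measurability

It remains to prove Lemma 2 on an arbitrary measurable space. Let $\lambda$ be the average of the $P_i$. Let $\Pi$ be a finite measurable partition whose cells have positive $\lambda$-measure. Write $Q^\Pi$ for the restriction of $Q$ to $\Pi$. For a probability measure $H$ on $\Pi$, put

$$\tilde H=\sum_{S\in\Pi}H(S)\,\lambda(\cdot\mid S).$$

The map $H\mapsto\tilde H$ preserves both $d$ and $K$. Let $\tilde P_i$ be the image of $P_i^\Pi$. By approximating the densities $dP_i/d\lambda$ with simple functions, one can choose $\Pi$ so that each $\tilde P_i$ is within any given $t\in(0,1)$ of $P_i$ in total variation. Then $|d(P_i,Q)-d(\tilde P_i,Q)|\le2\sqrt t$ for every $Q$ and for either choice of $d$. Consequently

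$$\rho_b(P_i,\tilde H)\le\rho_b(P_i^\Pi,H)+2\sqrt t .$$

Moreover $d(P_i^\Pi,Q^\Pi)\le d(P_i,Q)$. Take $2\sqrt t\le\tau/2$ and apply the finite case on $\Pi$ with tolerance $\tau/2$, obtaining $H$ and the $e_i$. The measure $G=\tilde H$ and the same $e_i$, viewed as simple functions on $\mathcal X$, satisfy Lemma 2.

Finally, each step of the construction uses finitely many candidates and reads its observation only through finitely many simple functions. By induction, the procedure has finitely many possible histories, each of which is a measurable event. The estimate of the theorem therefore takes finitely many values, and no measurability assumption on $\mathcal P$ is needed.
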